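# SPEED VERSUS THE DIMENSION OF THE CLUSTER SET IN SMOOTH COMPOSITIONAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a possibly nonconvex composition $f(g(x))$ over $[0,1]^n$, where $f$ and $g$ have smoothness of order $p\ge2$, and ask how small the set of cluster points of a fast method can be. Suppose that the worst-case expected stationarity residual after $T$ queries is at most $T^{-\gamma+o(1)}$. Put $D=n-p/\gamma$ for an exact oracle, and $D=n+2(p-1)-p/\gamma$ for a sampling oracle with Markov noise. If $1<D\le n$, every such method has an objective on which its outputs almost surely accumulate at every point of a connected set of Hausdorff dimension at least $D$. For $\gamma\le1/2$ (exact) or $\gamma\le1/4$ (sampling), we match this bound with a method that may query outside the cube. In this range the least possible dimension is exactly $D$ when $D>1$, and it drops to zero when $D\le1$. We also determine the least topological dimension, and give a related result for convex objectives.

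## 1 INTRODUCTION

This paper concerns the problem

$$\min_{x\in X}\{F(x)=f(g(x))\},\qquad X=[0,1]^n,\quad n\ge2, \tag{1}$$

where $g:\Re^n\to\Re^m$ and $f:\Re^m\to\Re$ are smooth and accessible only through an oracle. Unless stated otherwise, $F$ need not be convex. A method reports a point $x_T\in X$ after each number $T$ of queries. We judge it by the expected residual

$$r_F(x_T)=\|x_T-\Pi_X(x_T-\nabla F(x_T))\|,$$

and by the size of the set $\Lambda$ of cluster points of $\{x_T\}$. The method converges exactly when $\Lambda$ is a single point.

Wang and Liu (2016) analyzed the stochastic compositional gradient method of Wang, Fang, and Liu (2017) for convex $F$ under Markov noise. They needed one choice of stepsizes for almost sure convergence and another for their best error bound. They read this as a tradeoff between pathwise convergence and expected error. We ask whether such a tradeoff binds all methods, and what its exact form is.

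The answer is a linear relation between the dimension of $\Lambda$ and the complexity exponent $1/\gamma$. For residual rates $T^{-\gamma+o(1)}$ in the ranges below, the least Hausdorff dimension of $\Lambda$ that can be guaranteed is $D$ if $D>1$, and zero otherwise.

| Oracle | $D$ | Range of matching bounds | $D$ for $p=2$ at the largest $\gamma$ |
|---|---|---|---|
| Exact | $n-p/\gamma$ | $\gamma\le1/2$ | $n-4$ |
| Markov samples | $n+2(p-1)-p/\gamma$ | $\gamma\le1/4$ | $n-6$ |

For $p=2$, the exponents $1/2$ and $1/4$ are those of gradient descent and stochastic gradient descent. They are the best dimension-free exponents for unconstrained problems (Carmon et al. 2020, Arjevani et al. 2023). The second is also attained for compositions with unbiased samples (Ghadimi, Ruszczyński, and Wang 2020). Thus, in dimension $n\ge6$, every method as fast as gradient descent has a cluster set of dimension at least $n-4$ on some objective.

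The formula has a simple origin. A function with $p$ bounded derivatives can contain a trench of depth $\varepsilon$ and width $h=\varepsilon^{1/p}$. Trenches along a $D$-dimensional set fill a fraction $h^{n-D}$ of space, and a noisy query inside one carries information of order $h^{2(p-1)}$. A method that must reach residual $\varepsilon$ before it can locate the trenches has to report a point where the visible part of the objective leads it. The lower bound repeats this construction infinitely often without creating a stationary point at which the method could rest. The upper bound uses random flat probes, which find any part of the solution set that has dimension above $D$.

Convergence of descent methods is usually derived from a Łojasiewicz inequality (Absil, Mahony, and Andrews 2005; Attouch, Bolte, and Svaiter 2013). Without one, particular dynamics are known to fail (Palis and de Melo 1982, Bolte and Pauwels 2022). The cost of finding a single approximately stationary point in fixed dimension is studied by Vavasis (1993), Bubeck and Mikulincer (2020), Hollender and Zampetakis (2023), and Zhou, Sugiyama, and Suzuki (2026). Kornowski and Shamir (2026) study a different cost of not knowing the horizon, that of the last iterate of gradient descent. We know of no earlier result that determines the dimension of the cluster set over all methods.

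Several of our tools are borrowed. Hiding a small perturbation from the queries goes back to Nemirovski and Yudin (1983), and random sampling before descent to Vavasis (1993). The energy and projection arguments are standard in fractal geometry (Kahane 1987, Mattila 1995). Our selection rule is a form of identification in the limit (Gold 1967). Dependent noise is handled by the martingale decomposition of McLeish (1975), and the convex result adapts the change of measure of Farrell (1964).

**Notation** We write $\Pi_X$ for the projection onto $X$, $B(a,r)$ for a closed ball, and $X^*$ and $F^*$ for the solution set and value of (1). A point of $X$ is *stationary* if its residual is zero. The norm $\|F\|_j$ is the largest supremum norm on $\Re^n$ of $F$ and its partial derivatives up to order $j$. Hausdorff measure and dimension are $\mathcal H^s$ and $\dim_H$. Constants in $\mathcal O(\cdot)$ may depend on all fixed parameters, including $n$, and $\tilde{\mathcal O}(\cdot)$ also hides powers of logarithms. In the proofs, "smooth" means $C^\infty$.

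## 2 ORACLES, ASSUMPTIONS, AND ALGORITHM

We consider two oracles.

- The **Exact Oracle** (*EO*) takes $x\in\Re^n$ and returns $F(x)$ with all its derivatives of order at most $p$ that exist at $x$.
- The **Conditional Sampling Oracle** (*CSO*) takes $(x,y)\in\Re^n\times\Re^m$ and returns $g(x)+v$, $\nabla g(x)+\tilde v\in\Re^{n\times m}$ and $\nabla f(y)+w$.

Unlike Wang and Liu (2016), we allow queries outside $X$. A *method* chooses its queries and outputs as measurable functions of a random seed and the previous answers. Let $\mathscr F_s$ be generated by the seed and the answers preceding query $s$.

**Assumption 1 (Smoothness)** For an integer $p\ge2$, the partial derivatives of $f$ and $g$ of orders $1,\dots,p-1$ exist, are bounded by $1$, and are $1$-Lipschitz in each variable.

**Assumption 2 (Markov Noise, for *CSO* only)** There are known constants $\sigma\ge3$ and $\rho\in(0,1)$ such that each entry $\xi_t$ of $v_t,\tilde v_t,w_t$ and $\tilde v_tw_t$ satisfies $|\xi_t|\le\sigma$. Moreover,
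$$|\mathbf E[\xi_t\mid\mathscr F_s]|\le\sigma\rho^{t-s}$$
whenever $s\le t$ and the $t$-th query is $\mathscr F_s$-measurable.

This is the noise condition of Wang and Liu, required only for queries fixed in advance. An *instance* is a pair $(f,g)$, with a noise process in the case of *CSO*, that satisfies these assumptions. A method *has exponent* $\gamma>0$ if
$$R(T):=\sup_{\text{instances}}\mathbf E[r_F(x_T)]\le T^{-\gamma+o(1)}.$$

Our lower bounds use only *plain instances*. These have $f(y)=y_1$ and $g=(F,0,\dots,0)$, with $F\in C^p$ and $\|F\|_p\le1$. Under *CSO*, each of the numbers $F(x),\partial_1F(x),\dots,\partial_nF(x)$ is replaced by an independent $\pm2$ variable with that mean, and the other entries are exact. A plain instance is therefore an ordinary stochastic gradient problem with unbiased samples.

Throughout, we set
$$(\nu,q,\gamma_0)=\begin{cases}(0,\ 0,\ 1/2)&\text{for } EO,\\ (2p-2,\ 2,\ 1/4)&\text{for } CSO,\end{cases}\qquad D=n+\nu-\frac p\gamma. \tag{2}$$

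Let $L\ge1$ be a Lipschitz constant of $F$ and $\nabla F$ valid for all instances. A *cube of level $j$* is a closed dyadic subcube of $X$ of side $2^{-j}$. It has $2^n$ *children* of level $j+1$. The algorithm has three components.

*Probes.* A probe of width $h$ is the random set
$$O\big([-\sqrt n,\sqrt n]^q\times(z+[0,h]^{n-q})\big),$$
where $O$ is a uniformly random orthogonal matrix and $z$ is independent and uniform on $[-2\sqrt n,2\sqrt n]^{n-q}$.

*Descent with tolerance $\varepsilon$.* At the current point $x$, compute an estimate $\widehat\nabla$ of $\nabla F(x)$ with error at most $\varepsilon$, and let $x^+=\Pi_X(x-\widehat\nabla/L)$. Return $x$ if $L\|x^+-x\|\le4\varepsilon$. Otherwise move to $x^+$ and repeat.

*Selection.* Let $S_1,S_2,\dots$ be nonempty finite subsets of $X$. A cube is *served* at time $k$ if its distance to $S_k$ is at most $2/k$. Its *start* is then the least $k_0$ such that it is served at all times $k_0,\dots,k$. Beginning with $X$, pass $k$ times to the served child with the earliest start, breaking ties in a fixed order. Select a point of $S_k$ nearest to the final cube.

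**Algorithm 1** Probe, Descend, and Select

**Input:** an oracle, an exponent $\gamma\le\gamma_0$, and a sufficiently small constant $c>0$.

For epochs $k=1,2,\dots$:

1. Set $\varepsilon=2^{-k}$, $\delta=\varepsilon/k$, $h=c\delta^{1/p}$ and $J=\lceil\log_2k\rceil$.
2. Draw $\lceil kh^{D+q-n}\rceil$ independent probes of width $h$. Let $\Sigma$ consist of their union and the centers of the cubes of level $J$. Compute $\hat F$ on $\Sigma$ with $|\hat F-(F-F(0))|\le\delta$.
3. For each cube $C$ of level $J$, let $y_C$ minimize $\hat F$ on $\Sigma\cap C$. Let $Y_k$ consist of those $y_C$ whose estimated value is within $L\sqrt n/k+2\delta$ of the smallest.
4. Run the descent from every point of $Y_k$. Let $Z_k$ be the set of returned points.
5. If $D>1$, report the point selected from $Z_k$. If $D\le1$, report a point of $Z_k$ nearest to the point selected from $Y_k$.

**Output:** $x_T$ is the last report made within $T$ queries, or $0$ if there is none.

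The estimates are constructed in Lemma 5. Under *CSO* they have the stated accuracy with high probability.

## 3 MAIN RESULTS

Our first theorem applies to every method, whatever its memory, randomization or output rule.

**Theorem 1 (Fast Methods Have Large Cluster Sets)** Fix either oracle, and suppose that $1<D\le n$. Let a method have exponent $\gamma$, if only over plain instances. Then there is a plain instance whose stationary points are all global minimizers and for which $X^*\subset\Lambda$ with probability 1. The instance can be chosen to have either of the following properties.

(a) The set $X^*$ is connected and $\dim_HX^*\ge D$.

(b) The set $X^*$ is a flat $j$-dimensional ball, for any prescribed integer $1\le j<D$.

Many guarantees concern the best iterate or a randomly chosen iterate. The conclusion then passes to the iterates themselves. Indeed, $X^*$ has no isolated points, so every neighborhood of a point of $X^*$ contains infinitely many distinct outputs.

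**Theorem 2 (A Matching Method)** Let Assumptions 1-2 hold, and let $\gamma\le\gamma_0$. Then Algorithm 1 satisfies $R(T)=\tilde{\mathcal O}(T^{-\gamma})$. On every instance, with probability 1, we have $\Lambda\subset X^*$ and:

(a) $\mathcal H^D(\Lambda)=0$ if $D>1$;

(b) $\Lambda$ is a single point if $D\le1$.

Together the two theorems determine the tradeoff.

**Theorem 3 (Exact Tradeoff)** Let $\gamma\le\gamma_0$. Among methods with exponent $\gamma$, consider the least bound on the dimension of $\Lambda$ that holds almost surely on every instance. If $D>1$, it equals $D$ for Hausdorff dimension and $\lceil D\rceil-1$ for topological dimension. If $D\le1$, it equals zero for both.

For example, take $p=2$, $n\ge8$ and the rate $T^{-1/4+o(1)}$ under Markov sampling. The optimal Hausdorff dimension is $n-6$. Every method with this rate can be made to cluster on a whole ball of dimension $n-7$, while Algorithm 1 almost surely does not cluster on a ball of dimension $n-6$.

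The objectives constructed for Theorem 1 are not required to be convex. In the convex setting of Wang and Liu we obtain a statement about individual objectives, at a faster rate.

**Theorem 4 (Convex Objectives)** Suppose that a method using *CSO* satisfies
$$\sup\mathbf E[F(x_T)-F^*]=o\Big(\sqrt{\log\log T/T}\Big),$$
where the supremum is over plain instances with $F$ convex on $X$. Then on every such instance with $\|F\|_p<1$, we have $X^*\subset\Lambda$ with probability 1.

On this class the rate $\mathcal O(T^{-1/2})$ is attained by averaged stochastic gradient descent (Nemirovski et al. 2009), restarted with doubling budgets. On the instances of Theorem 4, a method with that rate can converge only if the minimizer is unique.

## 4 PROOFS OF THE MAIN RESULTS

### 4.1 Preliminaries

Write $I_s(\mu)=\iint\|x-x'\|^{-s}\,d\mu(x)\,d\mu(x')$. Parts (a)-(c) below are in Mattila (1995, Chapters 3 and 8). Part (d) is Szpilrajn's theorem (Hurewicz and Wallman 1941, Chapter VII).

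**Lemma 1 (Facts on Dimension)** Let $S\subset\Re^n$ be compact and $s>0$.

(a) If $\mathcal H^s(S)>0$, then $S$ carries a probability measure with $\mu(B(x,r))\le C_Sr^s$ for all $x$ and $r$.

(b) If $S$ carries a probability measure with $I_s(\mu)<\infty$, then $\dim_HS\ge s$.

(c) If $\pi$ is the projection onto a uniformly random $\ell$-dimensional subspace and $x\ne0$, then $\mathbf P(\|\pi x\|\le t)=\mathcal O((t/\|x\|)^\ell)$.

(d) If $\mathcal H^{j+1}(S)=0$ for an integer $j\ge0$, then $S$ has topological dimension at most $j$.

A *batch* is a block of consecutive queries that are all fixed when the block begins.

**Lemma 2 (Noise and Information)**

(a) Let $\xi_t$ be a noise entry as in Assumption 2, and let the coefficients $a=(a_t)$ be measurable at the beginning of a batch. For $u\ge1$, the sum over the batch satisfies $|\sum_ta_t\xi_t|=\mathcal O(u\|a\|)$ with conditional probability at least $1-2e^{-u^2}$.

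(b) For plain instances $F,G$ under *CSO*, let $\mathbf P_F^T,\mathbf P_G^T$ be the laws of the seed and the first $T$ answers, and let $x^{(t)}$ be the query points. Then
$$\mathrm{KL}(\mathbf P_F^T\|\mathbf P_G^T)\le\mathbf E_F\sum_{t\le T}\big(|F-G|^2+\|\nabla F-\nabla G\|^2\big)(x^{(t)}).$$

*Proof.* (a) The conditional mean of the sum at the beginning of the batch is $\mathcal O(\|a\|)$. Its Doob martingale has increments
$$\sum_{t\ge s}a_t\big(\mathbf E[\xi_t\mid\mathscr F_{s+1}]-\mathbf E[\xi_t\mid\mathscr F_s]\big)=\mathcal O\Big(\sum_{t\ge s}|a_t|\rho^{t-s}\Big).$$
By Young's convolution inequality, the squares of these bounds sum to $\mathcal O(\|a\|^2)$. Apply Azuma's inequality.

(b) The divergence between $\pm2$ variables with means $\alpha,\alpha'\in[-1,1]$ is at most $(\alpha-\alpha')^2/3$. Apply the chain rule. ■

### 4.2 Forcing a Large Cluster Set

We build the objective in stages, shrinking its solution set each time. Each stage is described in coordinates $y=\Psi(x)$, where $\Psi$ is a smooth diffeomorphism of $\Re^n$. Sets and functions keep their names in these coordinates. Residuals and stationarity always refer to the original coordinates. At an interior point of $X$, stationarity means a zero gradient in either system.

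Write $\partial_aG(y)=\langle y-a,\nabla G(y)\rangle$. Fix a smooth $\psi$ that vanishes on $(-\infty,1]$ and has $\psi'>0$ on $(1,\infty)$.

A set $Z$ is *round about* $a\in\operatorname{int}Z$ if $Z=\Phi^{-1}(B(0,1))$ for a smooth diffeomorphism $\Phi$ of $\Re^n$ with $\partial_a\|\Phi\|>0$ outside $Z$. We use two examples.

- An ellipsoid is round about each interior point, with $\Phi$ affine.
- The set $\{a+tu:\|u\|=1,\ 0\le t\le\varrho(u)\}$ is round about $a$ if $\varrho\ge\tau>0$ is smooth. Take $\Phi^{-1}(tu)=a+t[\tau+\beta(t)(\varrho(u)-\tau)]u$, where $\beta$ is smooth and nondecreasing, vanishes near $0$, and equals $1$ on $[1,\infty)$.

**Lemma 3 (Shrinking the Solution Set)** Let $G$ be smooth and constant on its stationary set $P\subset\operatorname{int}X$. Let $U\subset\operatorname{int}X$ be an open neighborhood of $P$. Let $Z\subset\operatorname{int}P$ be round about $a$, put $V=\psi(\|\Phi\|)$, and suppose that $\partial_aG>0$ on $U\setminus P$.

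Then there is a smooth $H$, compactly supported in $U$ and equal to $V$ plus a constant near $P$, such that for every $\varepsilon>0$:

- $G+\varepsilon H$ has stationary set $Z$, and equals $\varepsilon V$ plus a constant on $P$;
- $\partial_a(G+\varepsilon H)>0$ on $U\setminus Z$.

For given $\Phi$, the function $H$ does not depend on $a$.

*Proof.* Minimizers are stationary, so $P$ is the set of minimizers of $G$ on $X$. Let $G^*$ be the minimum, and choose $c>0$ with $X\cap\{G\le G^*+2c\}\subset U$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ up to $G^*+c$ and to $0$ from $G^*+2c$ on. Put $H=\zeta(G)(V-\max_XV)$ on $U$ and $H=0$ elsewhere. On $U$,
$$\partial_a(G+\varepsilon H)=\big(1+\varepsilon\zeta'(G)(V-\max_XV)\big)\partial_aG+\varepsilon\zeta(G)\partial_aV.$$
Both terms are nonnegative. The first is positive on $U\setminus P$ and the second on $P\setminus Z$. The gradient vanishes on $Z$, and nothing changes off the support of $H$. ■

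A *basin* consists of a smooth function $F$, a diffeomorphism $\Psi$, the set $K=\Psi^{-1}(B(0,1))$, a compact neighborhood $W\subset\operatorname{int}X$ of $K$, and a number $\theta>0$. We require three things:

- the stationary set of $F$ is $K$;
- $F=c_0+c_1\psi(\|\Psi\|)$ near $K$, with $c_1>0$;
- every member of the *class* $\mathcal N=\{G\in C^p:\ G=F\text{ off }W,\ \|G-F\|_p\le\theta\}$ has $\|G\|_p\le1$.

An initial basin, with $\Psi$ affine, is obtained from a small multiple of $\psi(4\|x-\bar x\|)$, cut off away from $X$, where $\bar x$ is the center of $X$.

The next lemma sends the method to a prescribed small ball, while keeping a large family of rays in the solution set.

**Lemma 4 (One Stage)** Fix a method as in Theorem 1 and a basin, and use its coordinates, so that $K=B(0,1)$. Fix $\eta>0$, $d<D$, a ball $B_0=B(0,r_0)$ with $r_0<1$, and a ball $A=B(a_0,2\lambda)\subset\operatorname{int}B_0$. For each small $h>0$, let $E$ be a random nonempty compact set of unit vectors with
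$$\sup_{\|u\|=1}\mathbf P(\operatorname{dist}(u,E)<7h)=\mathcal O(h^{n-d}). \tag{3}$$
Then there are $a\in A$ and $T$, depending on $h$ but not on $E$, with $T\to\infty$ as $h\to0$, such that the following holds with probability $1-o(1)$ over $E$.

Put $u(y)=(y-a)/\|y-a\|$. There is an open set
$$\Omega\supset\{a\}\cup\{y\in B_0\setminus\{a\}:\operatorname{dist}(u(y),E)\le3h\}$$
such that every $Z\subset\Omega$ that is round about $a$ is the stationary set of a new basin with coordinates $\Phi\circ\Psi$. The new basin has $W^+\subset\operatorname{int}K$, $\theta^+\le\eta$, class $\mathcal N^+\subset\mathcal N$, and
$$\mathbf P_G(x_T\in A)\ge1-\eta\qquad\text{for all }G\in\mathcal N^+. \tag{4}$$

*Proof.* Constants in this proof may depend on the fixed data, but not on $h$ or $E$. All perturbations are supported in $W$, so their norms in the two coordinate systems are comparable.

Since $d<D$, we can choose $b$ and $\iota>0$ with
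$$p/\gamma<b<n+\nu-d,\qquad p+\iota<b\gamma.$$
Set $T=\lceil h^{-b}\rceil$ and $\varepsilon=h^{p+\iota}$. Then $R(T)/\varepsilon\to0$, where $R(T)$ is taken over plain instances.

*Step 1: tilt toward $A$.* Let $P_0=B(a_0,\lambda)$ and $V=\psi(\|y-a_0\|/\lambda)$. Apply Lemma 3 to $F$ and $P_0$, with $U\subset W$ a neighborhood of $K$ on which $F=c_0+c_1\psi(\|y\|)$. This gives $F_1=F+\varepsilon H$, with $H$ independent of $h$. We claim that, for some $c>0$ and all small $h$,
$$r_{F_1}\ge c\varepsilon\quad\text{on }X\setminus A. \tag{5}$$
On a fixed compact neighborhood of $K$ we have $\partial_{a_0}F_1\ge\varepsilon\partial_{a_0}V$, and $\partial_{a_0}V$ is bounded below by a positive constant there outside $A$. Since $r_{F_1}(x)\ge\min\{\|\nabla F_1(x)\|,\operatorname{dist}(x,\partial X)\}$, this proves (5) on that neighborhood. On the rest of $X$, $r_F$ is bounded away from zero and $|r_{F_1}-r_F|=\mathcal O(\varepsilon)$.

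*Step 2: keep exact queries away from the minimizers.* Under *CSO*, put $F_2=F_1$, $P=P_0$ and $Q=A$.

Under *EO*, start with $G_0=F_1$ and $Q_0=A$. We construct functions $G_t$ whose stationary sets are balls $P_t$, with concentric balls $Q_t$ of twice the radius. On $G_t$, the first $t$ queries will avoid $Q_t$ with probability at least $1-th/T$.

Given $G_{t-1}$, take $\lceil T/h\rceil$ disjoint balls in $P_{t-1}$. One of them, $Q_t$, contains the $t$-th query on $G_{t-1}$ with probability at most $h/T$. Apply Lemma 3 with $U=\operatorname{int}Q_{t-1}$ and $Z=P_t$, with an amplitude so small that $\|G_t-G_{t-1}\|_p\le\varepsilon/T$. Run the method on both functions with the same seed. If the first $t-1$ queries on $G_{t-1}$ avoid $Q_{t-1}$, the two runs have the same first $t$ queries. This completes the induction. Put $F_2=G_T$, $P=P_T$ and $Q=Q_T$.

For either oracle, let $a$ be the center of $P$ and $F_2^*=F_2(a)$. The point $a$ is interior to every ball $P_t$, so Lemma 3 gives $\partial_aF_2>0$ on $K\setminus P$. The derivatives of $F_2$ of order $p$ are $\mathcal O(\varepsilon)$ on $K$, and $F_2$ is constant near $a$. Taylor's theorem therefore gives
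$$\|\nabla^j(F_2-F_2^*)(y)\|=\mathcal O(\varepsilon\|y-a\|^{p-j}),\qquad y\in K,\quad0\le j\le p. \tag{6}$$

*Step 3: dig the trenches.* Mollify the indicator of the $5h$-neighborhood of $E$. This gives $\varphi$ with values in $[0,1]$, equal to $1$ within $4h$ of $E$ and to $0$ beyond $6h$, whose derivatives of order $j$ are $\mathcal O(h^{-j})$. Fix a smooth nonincreasing function $\zeta_0$ of $\|y\|$ that equals $1$ near $B_0$ and is supported in $\operatorname{int}K$. Then $\partial_a\zeta_0\le0$. Define
$$\chi(y)=\varphi(u(y))\zeta_0(y),\qquad F_3=F_2-(F_2-F_2^*)\chi,$$
$$\Gamma=\{y\ne a:\operatorname{dist}(u(y),E)<7h\}.$$
The difference $F_3-F_2$ vanishes near $a$, is smooth, and has compact support in $\Gamma\cap\operatorname{int}K$. The derivatives of $\chi$ of order $j$ are $\mathcal O((h\|y-a\|)^{-j})$. By (6) and the Leibniz rule,
$$\|F_3-F_2\|_p=\mathcal O(\varepsilon h^{-p})=\mathcal O(h^\iota),\qquad\|F_3-F_2\|_1=\mathcal O(\varepsilon/h)=\mathcal O(h^{p-1}). \tag{7}$$

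On $K$ we have
$$\partial_aF_3=(1-\chi)\partial_aF_2-(F_2-F_2^*)\varphi(u(y))\partial_a\zeta_0.$$
This is positive outside $P^+=P\cup\{\chi=1\}$. On $P^+$ the function $F_3$ takes its minimum $F_2^*$. Hence its stationary set is $P^+$. We take $\Omega=\operatorname{int}P^+$.

*Step 4: form the new basin.* Given $Z$, apply Lemma 3 to $F_3$ with $U=(\operatorname{int}Q\cup\Gamma)\cap\operatorname{int}K$. Let $W^+\subset U$ be a compact neighborhood of $Z$. Choose the amplitude and $\theta^+\le\eta$ so small that $\|G-F_3\|_p\le h/T$ for all $G\in\mathcal N^+$. By (7), $\mathcal N^+\subset\mathcal N$ for small $h$. Every $G\in\mathcal N^+$ agrees with $F_2$ off a compact subset of $Q\cup\Gamma$, and with $F_1$ off a compact subset of $A\cup\Gamma$.

*Step 5: the method misses the trenches.* Let $N$ count the first $T$ queries that fall in $\Gamma$, and put
$$\Delta(E)=\mathbf P_{F_2}(x_T\in\Gamma)+h^\nu\,\mathbf E_{F_2}N.$$
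The function $F_2$ does not depend on $E$. By (3), the mean of $\Delta(E)$ is $\mathcal O(h^{n-d}+h^{n+\nu-d-b})$. Thus $\Delta(E)\to0$ in probability.

Fix $G\in\mathcal N^+$, and compare the laws of $x_T$ on $G$ and on $F_2$. Under *EO*, the runs agree until a query enters $Q\cup\Gamma$, so the total variation distance is at most $h+\Delta(E)$. Under *CSO*, Lemma 2(b) and (7) give
$$\mathrm{KL}(\mathbf P^T_{F_2}\|\mathbf P^T_G)=\mathcal O(h^{2p-2}\mathbf E_{F_2}N+h^2)=\mathcal O(\Delta(E)+h^2),$$
and Pinsker's inequality applies. In both cases, with probability $1-o(1)$ over $E$, we have $\mathbf P_G(x_T\in\Gamma)\le\eta/2$ for all choices of $Z$ and $G$.

Finally, (5) and Markov's inequality give $\mathbf P_G(x_T\notin A\cup\Gamma)\le R(T)/(c\varepsilon)\to0$. This proves (4). ■

*Proof of Theorem 1.* List the rational open balls of $\Re^n$ as $O_1,O_2,\dots$, each appearing infinitely often. Starting from the initial basin, apply Lemma 4 at stage $k$ with $\eta=2^{-k}$ and with $h$ so small that the times $T_k$ increase. The choices of $A$, $E$ and $Z$ are given below. We obtain basins with functions $F^{(k)}$, sets $K_k\subset W_k\subset K_{k-1}$, and nested classes $\mathcal N_k$.

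These classes are closed in $C^p$, and their diameters tend to zero. They therefore have a common member $F=\lim F^{(k)}$. Put $S=\bigcap_kK_k=\bigcap_kW_k$, which is compact and connected. Near any point outside $S$, the function $F$ agrees with some $F^{(k)}$ for which that point is not stationary. On $S$, the function $F$ is constant and has zero gradient. Hence $S$ is both the stationary set and $X^*$.

Let $A_k$ be the ball used at stage $k$. By (4) and the Borel-Cantelli lemma, almost surely $x_{T_k}\in A_k$ for all large $k$. It follows that $S\subset\Lambda$, provided that every rational ball meeting $S$ contains $A_k$ for infinitely many $k$.

*Part (a).* Choose $A_k\subset O_k$ whenever $O_k$ meets $\operatorname{int}K_k$, and arbitrarily otherwise. Each $K_k$ is the closure of its interior, so the condition just stated holds.

Fix $1<s_1<s_2<\cdots$ tending to $D$. We maintain probability measures $\mu_k$ with bounded density and compact support in $\operatorname{int}K_k$. At stage $k$, choose $\kappa_k>0$ with $\kappa_kI_{s_k}(\mu_k)\le2^{-k}$, and put $\mathcal E_k=\sum_{i\le k}\kappa_iI_{s_i}$. Energies refer to the original coordinates. We will arrange that
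$$\mathcal E_k(\mu_{k+1})\le\mathcal E_k(\mu_k)+2^{-k}. \tag{8}$$

Choose $d\in(s_k,D)$, and let $\operatorname{int}B_0$ contain $A_k$ and the support of $\mu_k$. Let $E$ consist of $M=\lceil h^{1-d}\rceil$ independent uniform unit vectors $e_i$. A spherical cap of radius $h$ has normalized area $\alpha_h$ of order $h^{n-1}$, so (3) holds. Define
$$\omega(u)=\frac1{M\alpha_h}\sum_{i=1}^M\mathbf 1\{\|u-e_i\|\le h\},\qquad d\tilde\mu(y)=\omega(u(y))\,d\mu_k(y).$$
Then $\mathbf E\,\omega(u)=1$ and
$$\mathbf E[\omega(u)\omega(u')]\le1+\frac{\mathbf 1\{\|u-u'\|\le2h\}}{M\alpha_h}.$$

If $y,y'\in K_k$ and $\|u(y)-u(y')\|\le2h$, then $y'$ is within $4h$ of the line through $a$ and $y$. This tube meets $K_k$ in volume $\mathcal O(h^{n-1})$. The integral of $\|y-y'\|^{-s_k}$ over it is $\mathcal O(h^{n-s_k})$, because $1<s_k<n$. Consequently the total mass of $\tilde\mu$ has mean $1$ and variance $\mathcal O(1/M)$, and
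$$\mathbf E\,\mathcal E_k(\tilde\mu)\le\mathcal E_k(\mu_k)+\mathcal O(h^{d-s_k}).$$
Here the constants depend on the stage but not on $h$.

By Markov's inequality, $\mathcal E_k(\tilde\mu)\le\mathcal E_k(\mu_k)+2^{-k-1}$ with probability bounded away from zero as $h\to0$. The total mass tends to $1$ in probability. For small $h$, we can therefore fix $E$ so that the conclusion of Lemma 4 holds and the normalization $\mu_{k+1}$ of $\tilde\mu$ satisfies (8).

Let $\varrho_0$ be the radial function of $B_0$ about $a$. Choose $\tau\in(0,\min\varrho_0)$ with $B(a,\tau)\subset\Omega$. Choose a smooth $\varphi_0$ with values in $[0,1]$, equal to $1$ within $2h$ of $E$ and to $0$ beyond $3h$. Let $K_{k+1}=Z$ have radial function $\tau+\varphi_0(\varrho_0-\tau)$ about $a$. This set is round about $a$, lies in $\Omega$, and contains the support of $\mu_{k+1}$ in its interior.

By (8) and the choice of $\kappa_k$, we have $\mathcal E_k(\mu_{k+1})\le2$ for all $k$. Any weak limit point $\mu$ of $\{\mu_k\}$ is a probability measure on $S$. Lower semicontinuity gives $I_{s_i}(\mu)\le2/\kappa_i$ for every $i$. Lemma 1(b) now yields $\dim_HS\ge D$.

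*Part (b).* Here all the sets $K_k$ are ellipsoids and all coordinates are affine. We maintain flat $j$-dimensional balls $\Delta_k\subset\operatorname{int}K_k$ of one fixed radius in the original coordinates. Choose $a_0$ in the relative interior of $\Delta_k$, with $A_k\subset O_k$ whenever $O_k$ meets $\Delta_k$. Let $\operatorname{int}B_0$ contain $\Delta_k$.

Let $\mathcal L$ be a uniformly random $j$-dimensional subspace, conditioned to lie in a small neighborhood of the direction space of $\Delta_k$. This neighborhood does not depend on $h$. Let $E$ be the unit sphere of $\mathcal L$. By Lemma 1(c), applied to $\mathcal L^\perp$, condition (3) holds with $d=j$. Fix $h$ and $\mathcal L$ for which the conclusion of Lemma 4 holds.

If $\lambda$ and the neighborhood were chosen small enough, then $a+\mathcal L$ contains a ball $\Delta_{k+1}$ of the fixed radius such that $a\in\Delta_{k+1}\subset B_0$ and the Hausdorff distance from $\Delta_k$ is at most $2^{-k}$. Thus $\Delta_{k+1}\subset\Omega$. Take for $K_{k+1}\subset\Omega$ an ellipsoid that contains $\Delta_{k+1}$ in its interior and lies within $2^{-k}$ of it.

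The balls $\Delta_k$ converge to a flat $j$-dimensional ball, which equals $S$. An open ball meeting $S$ meets $\Delta_k$ for all large $k$, so the required condition on the $A_k$ holds. ■

### 4.3 Confining the Cluster Set

We first show that a whole probe costs no more to estimate than a single function value, up to logarithms.

**Lemma 5 (Estimation)** Under *CSO*, with failure probability at most $\beta$:

(a) $\nabla F(x)$ can be estimated to accuracy $\varepsilon$ with $\tilde{\mathcal O}(\varepsilon^{-2})$ queries;

(b) for $\|a-b\|=\mathcal O(1)$, the difference $F(b)-F(a)$ can be estimated to accuracy $\delta$ with $\tilde{\mathcal O}(1+\|a-b\|^2\delta^{-2})$ queries;

(c) $F-F(0)$ can be estimated to uniform accuracy $\delta$ on a probe of width $h=c\delta^{1/p}$ with $\tilde{\mathcal O}(\delta^{-2})$ queries.

The hidden logarithms include $\log(1/\beta)$. Under *EO*, each task takes $\mathcal O(1)$ queries.

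*Proof.* (a) Average one batch to estimate $g(x)$ and $\nabla g(x)$. Average a second batch to estimate $\nabla f$ at the estimate of $g(x)$. Use Lemma 2(a) and the Lipschitz continuity of $\nabla f$.

(b) Put $z_i=a+(i/N)(b-a)$ for $i=1,\dots,N$, and let $\tau=\sqrt{\log(3N/\beta)/N}$. A first batch returns samples $G_i$ of $g(z_i)$ and $A_i$ of $\nabla g(z_i)$. Define
$$U_i=\frac1N\sum_{l\le i}A_l^\top(b-a),\qquad\hat g_i=U_i+\frac1N\sum_{l\le N}(G_l-U_l).$$
The Riemann sums have error $\mathcal O(1/N)$. By Lemma 2(a) and a union bound, $U_i=g(z_i)-g(a)+\mathcal O(\tau)$ and $\hat g_i=g(z_i)+\mathcal O(\tau)$ for all $i$.

A second batch queries $(z_i,\hat g_i)$ and forms
$$\frac1N\sum_i(b-a)^\top(\nabla g(z_i)+\tilde v_i)(\nabla f(\hat g_i)+w_i).$$
Its noiseless part is $F(b)-F(a)+\mathcal O(\|b-a\|\tau)$. Its three noise terms have coefficients of size $\mathcal O(\|b-a\|/N)$ that are fixed before this batch. By Lemma 2(a) they contribute $\mathcal O(\|b-a\|\tau)$. Choose $N$ accordingly.

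(c) Divide the probe into $\mathcal O(h^{-q})$ boxes of diameter $\mathcal O(h)$. On each box use tensor-product interpolation with $p$ equally spaced nodes per axis. This operator is bounded in the supremum norm and reproduces polynomials of degree below $p$. Its error is therefore $\mathcal O(h^p)$ plus a constant times the error at the nodes. This settles the case of *EO*.

Under *CSO* we have $q=2$. For $0\le l\le l_0=\lceil\log_2(1/h)\rceil$, the probe has a $2^{-l}$-net of size $\mathcal O(4^l)$. Link each net point to a nearest point of the preceding net. Link the first net to the origin, and the interpolation nodes to the last net. There are $\mathcal O(4^l)$ links of length $\mathcal O(2^{-l})$ at level $l$. Use (b) on each link, with accuracy a small multiple of $\delta/(l_0+2)$, and sum along paths to the origin. The total cost is
$$\sum_{l\le l_0}4^l\,\tilde{\mathcal O}(1+4^{-l}\delta^{-2})=\tilde{\mathcal O}(h^{-2}+\delta^{-2})=\tilde{\mathcal O}(\delta^{-2}).\qquad■$$

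Where several estimates are available at a point, we let $\hat F$ be the smallest. The minima in Algorithm 1 are then attained.

Put $\ell=n-q$. For $\gamma\le\gamma_0$, definition (2) gives
$$\ell-D=p/\gamma>0\quad(EO),\qquad\ell-D=p/\gamma-2p>0\quad(CSO). \tag{9}$$

**Lemma 6 (Probes Meet Large Sets)** Let $S\subset X$ be compact and nonempty. If $D>0$, assume that $\mathcal H^D(S)>0$. Then a probe of width $h\le1$ meets $S$ with probability at least $c_Sh^{\ell-D}$, where $c_S>0$.

*Proof.* Each point of $X$ lies in the probe with probability $(h/(4\sqrt n))^\ell$. This proves the claim for $D\le0$.

For $D>0$, take $\mu$ from Lemma 1(a), and let $Y$ be the $\mu$-measure of the probe. Then $\mathbf EY=(h/(4\sqrt n))^\ell$. Two points can lie in the same probe only if their difference, projected onto the $\ell$ thin directions, has norm at most $\sqrt n\,h$. By Lemma 1(c), with constants depending on $S$,
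$$\mathbf EY^2\le\mathcal O(h^\ell)\iint\min\Big\{1,\frac{h^\ell}{\|x-x'\|^\ell}\Big\}\,d\mu\,d\mu\le\mathcal O(h^\ell)\sum_{i\ge0}2^{-i\ell}(2^ih)^D=\mathcal O(h^{\ell+D}).$$
Now use $\mathbf P(Y>0)\ge(\mathbf EY)^2/\mathbf EY^2$. ■

**Lemma 7 (Descent)** Suppose that the gradient estimates are accurate. Each move of the descent, of length $s$, lowers $F$ by at least $\max\{\varepsilon s,Ls^2/4\}$. The descent stops after $\mathcal O(\varepsilon^{-2})$ moves, at a point with residual at most $5\varepsilon$.

*Proof.* The projection inequality gives $\langle\widehat\nabla,x^+-x\rangle\le-Ls^2$. Hence $F(x^+)\le F(x)-Ls^2/2+\varepsilon s$. A move has $Ls>4\varepsilon$, which gives the decrease and the bound on the number of moves. The ratio $\|x-\Pi_X(x-t\nabla F(x))\|/t$ is nonincreasing in $t$. At termination, therefore,
$$r_F(x)\le L\|x-\Pi_X(x-\nabla F(x)/L)\|\le5\varepsilon.\qquad■$$

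Call a cube *persistent* for $\{S_k\}$ if it is served at all large times.

**Lemma 8 (Selection)** Either the points selected from $\{S_k\}$ converge, or all their cluster points lie in one persistent cube that has no persistent child.

*Proof.* The cube $X$ is always served, and every served cube has a served child. So the rule is well defined, and the selected point is within $2/k$ of every cube in its chain.

Suppose that the cube of level $j$ in the chain is eventually constant. It is then persistent and contains all cluster points. The starts of its persistent children are eventually constant. The starts of its other children, at the times when they are served, tend to infinity. Hence, if there is a persistent child, the cube of level $j+1$ is eventually constant too. Either this induction stops at a cube with no persistent child, or the cluster points lie in nested cubes of every level. ■

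*Proof of Theorem 2.* In epoch $k$, give each estimate failure probability $e^{-k^2}$. Cap the descents at the bound of Lemma 7, and insert idle queries so that batches begin at deterministic times. The epoch has $2^{\mathcal O(k)}$ estimates, so all are accurate except with probability $\mathcal O(2^{-k})$.

By (9) and Lemma 5, the probes cost $\tilde{\mathcal O}(\delta^{-1/\gamma})$ queries under either oracle. There are $\mathcal O(k^n)$ centers and descents, with total cost $\tilde{\mathcal O}(\varepsilon^{-1/\gamma_0})$. Epoch $k$ thus costs at most $k^{\mathcal O(1)}2^{k/\gamma}$ queries, up to a constant factor. Its report has expected residual $\mathcal O(2^{-k})$. This proves $R(T)=\tilde{\mathcal O}(T^{-\gamma})$.

Fix an instance. Almost surely all estimates are accurate from some epoch on, and we work on this event. If a cube $C$ of level $J$ meets $X^*$, its center has value at most $F^*+L\sqrt n/k$. Therefore $y_C\in Y_k$. It also follows that
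$$F\le F^*+\mathcal O(1/k)\quad\text{on }Y_k\text{ and along every descent of epoch }k. \tag{10}$$
In particular, $\Lambda\subset X^*$.

Call a cube $C'$ *rich* if $X^*\cap C'$ satisfies the hypothesis of Lemma 6. The probability that all probes of epoch $k$ miss this set is at most $e^{-c'k}$, for some $c'>0$. There are countably many cubes. So, almost surely, for each rich cube a probe meets $X^*\cap C'$ in every late epoch.

When this happens, some subcube $C\subset C'$ of level $J$ has $F(y_C)\le F^*+2\delta$ and $y_C\in Y_k$. By Lemma 7, the descent from $y_C$ travels at most $2\delta/\varepsilon=2/k$. Hence
$$\text{every rich cube is persistent for }\{Z_k\}. \tag{11}$$

*Part (a).* Apply Lemma 8 to $\{Z_k\}$. If the selected points converge, then $\mathcal H^D(\Lambda)=0$. Otherwise $\Lambda\subset X^*\cap C$ for a cube $C$ with no persistent child. By (11), no child of $C$ is rich. Thus $\mathcal H^D(X^*\cap C)=0$.

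*Part (b).* By (10) and the observation preceding it, a cube is persistent for $\{Y_k\}$ exactly when it meets $X^*$. Every such cube has a child that meets $X^*$. By Lemma 8, the points selected from $Y_k$ converge to some $x^*\in X^*$. It remains to show that $\operatorname{dist}(x^*,Z_k)\to0$.

Fix $r>0$, and let $S=X^*\cap(x^*+[-r,r]^n)$. If $\mathcal H^1(S)>0$, then some cube of side at most $r$ that meets $S$ is rich, because $D\le1$. By (11), $\limsup_k\operatorname{dist}(x^*,Z_k)\le2\sqrt n\,r$.

If $\mathcal H^1(S)=0$, every coordinate projection of $S$ has Lebesgue measure zero. There is then an open box $B$ with $x^*\in B\subset x^*+[-r,r]^n$ whose boundary misses $X^*$. The sets $X^*\cap B$ and $X^*\setminus B$ are disjoint and compact. Consider the descent from $y_C$, where $C$ is a cube of level $J$ containing $x^*$. It starts within $\sqrt n/k$ of $x^*$. By (10) it stays within $o(1)$ of $X^*$, and by Lemma 7 its moves have length $\mathcal O(k^{-1/2})$. It therefore stays within $o(1)$ of $X^*\cap B$, and the same bound on the limit superior holds. Let $r\to0$. ■

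*Proof of Theorem 3.* For $\gamma\le\gamma_0$ we have $D<n$ by (9). If $D>1$, the two lower bounds follow from Theorem 1, with $j=\lceil D\rceil-1$ in part (b). The upper bounds follow from Theorem 2(a) and Lemma 1(d). If $D\le1$, use Theorem 2(b). ■

### 4.4 Convex Objectives

*Proof of Theorem 4.* Fix $a\in X^*$, $r>0$ and $T_0$. Let $\tau$ be the first $T\ge T_0$ with $\|x_T-a\|<r$. It suffices to prove $\tau<\infty$ almost surely, since countably many choices of $(a,r,T_0)$ then give the result. Suppose instead that $\mathbf P_F(\tau=\infty)=4\kappa>0$.

Let $\bar R(T)=o(\sqrt{\log\log T/T})$ be a positive bound on the worst-case expected gap. Put $T_k=k!$ and $\theta_k=\bar R(T_k)/(\kappa r^2)$. Then
$$T_k\theta_k^2=o(\log k),\qquad T_{k-1}\theta_k^2\to0.$$
Let $V$ be smooth, compactly supported, and equal to $\|x-a\|^2$ on $X$. For large $k$, the function $G_k=F+\theta_kV$ defines a convex plain instance. Its optimality gap at $x$ is at least $\theta_k\|x-a\|^2$. Markov's inequality gives $\mathbf P_{G_k}(\tau>T_k)\le\kappa$.

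By Lemma 2(b) and Pinsker's inequality, $\mathbf P_{G_k}(\tau>T_{k-1})\ge3\kappa$ for large $k$. The event $E_k=\{T_{k-1}<\tau\le T_k\}$ therefore has $\mathbf P_{G_k}(E_k)\ge2\kappa$. The data processing inequality and Lemma 2(b) give
$$2\kappa\log\frac1{\mathbf P_F(E_k)}-\log2\le\mathrm{KL}(\mathbf P_{G_k}^{T_k}\|\mathbf P_F^{T_k})=o(\log k).$$
Thus $\mathbf P_F(E_k)\ge k^{-o(1)}$, and these probabilities have infinite sum. This is impossible, because the events $E_k$ are disjoint. ■

## 5 APPLICATION IN DYNAMIC PROGRAMMING: NONLINEAR VALUE APPROXIMATION

Fix a policy whose state process $\{i_t\}$ is an irreducible aperiodic Markov chain on $\{1,\dots,m\}$, with stationary distribution $\pi$ and a known geometric mixing bound. Let $c(i,i')$ be the reward and $\alpha$ the discount factor. Approximate the value function by $J_x$, where each map $x\mapsto J_x(i)$ is bounded and has $p$ bounded derivatives on $\Re^n$.

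Write $d(x;i,i')=J_x(i)-c(i,i')-\alpha J_x(i')$, and consider the weighted Bellman residual
$$F(x)=\|g(x)\|^2,\qquad g_i(x)=\pi_i\,\mathbf E[d(x;i,i_{t+1})\mid i_t=i].$$
A single trajectory implements *CSO*. The $t$-th query is answered with $d(x;i_t,i_{t+1})$ times the $i_t$-th unit vector, together with its gradient in $x$. The outer function is known, so $w_t=0$.

Assumption 1 holds after cutting off $f$ outside the range of $g$ and rescaling. If the query is fixed at time $s$, its conditional bias decays geometrically in $t-s$ by mixing. So Assumption 2 holds, although the noise depends on $x$.

Theorem 2 with $\gamma=1/4$ now gives an expected stationarity residual of $\tilde{\mathcal O}(T^{-1/4})$ from $T$ transitions, without resets. Almost surely, all cluster points minimize $F$ over $X$. If $n>2p+3$, they form a set of zero $(n-2p-2)$-dimensional measure. If $n\le2p+3$, the parameters converge. We do not claim the lower bound for this special class of objectives.

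## 6 SUMMARY

We have determined how much pathwise convergence must be given up for speed in smooth compositional optimization. For exponents up to $1/2$ with exact answers, and up to $1/4$ with Markov samples, the least Hausdorff dimension of the cluster set is $D$ when $D>1$ and zero otherwise. The lower bound holds even when every stationary point is a global minimizer. It also covers larger exponents, as long as $D\le n$, and for those a matching method remains open. The constants and logarithmic powers in the guarantee for Algorithm 1 grow with $n$, so its role is to establish the exact tradeoff and not to serve as a practical solver.
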